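# A One-Point Proof of the Convergence Rate and Regret of the Alternating Direction Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The averaged iterates of the alternating direction method (ADM) converge at the rate $O(1/T)$. We give a shorter proof of this theorem as stated by Wang and Banerjee (2012), with the same iterates, the same constant and no additional assumption. Known proofs turn inner products into telescoping squares by polarization identities. We observe instead that the slack in the one-step inequality is a convex function of the comparison point, and that the ADM updates are its optimality conditions. The inequality therefore needs checking at only one point, where the slack is a square. The same argument gives the regret bounds of online ADM for the objective and the constraint violation. A scalar example shows that the constant in the rate is attained for every $T$.

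## 1. Introduction

The alternating direction method (Glowinski & Marrocco, 1975; Gabay & Mercier, 1976) is a standard tool for large convex problems whose parts are coupled by linear constraints (Boyd et al., 2011). Its $O(1/T)$ rate was established, in different forms, by Monteiro and Svaiter (2013), He and Yuan (2012), and Wang and Banerjee (2012). The last of these papers also introduced online ADM (OADM). Its regret bounds are proved in a longer version (Wang & Banerjee, 2013).

The rate has since been derived in several other ways (Shefi & Teboulle, 2014; Davis & Yin, 2014; Banert et al., 2016). The simplest derivation we know is due to Lu and Yang (2023). They reorder the updates, identify the result with a proximal point method in a matrix seminorm, and apply a three-point identity in that seminorm. Because of the reordering, their bound concerns a shifted average of the iterates.

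We study the problem

$$\min_{x\in\mathcal X,\,z\in\mathcal Z}\ \sum_{t}\big(f_t(x)+g(z)\big)\quad\text{s.t.}\quad Ax+Bz=c, \tag{1}$$

where $f_t$ and $g$ are proper convex functions. The convex sets $\mathcal X,\mathcal Z$ are absorbed into them by allowing the value $+\infty$. The batch setting is the case $f_t=f$. We assume that the minimizers defining the algorithms exist. They need not be unique.

Our main target is the rate theorem, Theorem 2 of Wang and Banerjee (2012). Like earlier proofs, ours sums a one-step inequality that holds for every comparison point $w$. The difference is in how that inequality is proved: **its worst comparison point is the new iterate, so it suffices to substitute the new iterate.** The complete proof is Appendix A, which can be read directly after Section 2. Adding one affine term to the argument gives the principal online result, Theorem 3. Theorems are numbered as in the original paper, and changes to their statements are noted where they occur.

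Section 2 states the batch results. Section 3 recalls OADM, and Sections 4 and 5 give its regret bounds. Section 6 compares the proof with earlier ones, Section 7 gives examples, and Section 8 concludes.

## 2. Analysis for Batch ADM

Write the residual and the Lagrangian as

$$r(x,z)=Ax+Bz-c,\qquad \mathcal L(x,z,y)=f(x)+g(z)+\langle y,r(x,z)\rangle. \tag{2}$$

For a penalty $\rho>0$, ADM iterates

$$x_{t+1}\in\operatorname*{argmin}_x\ f(x)+\langle y_t,r(x,z_t)\rangle+\tfrac\rho2\|r(x,z_t)\|^2, \tag{3}$$

$$z_{t+1}\in\operatorname*{argmin}_z\ g(z)+\langle y_t,r(x_{t+1},z)\rangle+\tfrac\rho2\|r(x_{t+1},z)\|^2, \tag{4}$$

$$y_{t+1}=y_t+\rho\,r(x_{t+1},z_{t+1}). \tag{5}$$

The optimality conditions of (3) and (4) are

$$0\in\partial f(x_{t+1})+A^T[y_t+\rho\,r(x_{t+1},z_t)],\qquad 0\in\partial g(z_{t+1})+B^T[y_t+\rho\,r(x_{t+1},z_{t+1})]. \tag{6}$$

They require no constraint qualification. If $u$ minimizes $\psi+q$, with $\psi$ convex and $q$ differentiable at $u$, then $0\le s[\psi(v)-\psi(u)]+q(u+s(v-u))-q(u)$ for $0<s\le1$. Dividing by $s$ and letting $s\to0$ gives $-\nabla q(u)\in\partial\psi(u)$.

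Throughout, $\lambda_B$ is the largest eigenvalue of $B^TB$.

### 2.1. Bounds for Objective and Constraints

The constraint violation at step $t$ is measured by

$$R^c_t=\|r(x_{t+1},z_{t+1})\|^2+\|B(z_{t+1}-z_t)\|^2. \tag{7}$$

**Theorem 1.** *Let $z_0=0$ and $y_0=0$. For any feasible $(x^*,z^*)$ and any $T$,*

$$\sum_{t=0}^{T}\big[f(x_{t+1})+g(z_{t+1})-f(x^*)-g(z^*)\big]\le\frac{\rho\lambda_B\|z^*\|^2}{2}. \tag{8}$$

*If $(x^*,z^*,y^*)$ is a saddle point of $\mathcal L$, then*

$$\sum_{t=1}^{T}R^c_t\le\lambda_B\|z^*\|^2+\frac{\|y^*\|^2}{\rho^2}. \tag{9}$$

*The sum in (9) may start at $t=0$ if $0$ minimizes $g$.*

The original statement includes $t=0$ in (9) unconditionally. Section 7.1 shows that a condition is needed.

### 2.2. Rate of Convergence of ADM

Let $w=(x,z,y)$, $h(w)=f(x)+g(z)$ and $\mathbf F(w)=(A^Ty,\,B^Ty,\,-r(x,z))$. The accuracy of a point $w'$ in the variational inequality for the batch problem is measured by

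$$\operatorname{Gap}(w',w):=h(w')-h(w)+\langle w'-w,\mathbf F(w')\rangle=\mathcal L(x',z',y)-\mathcal L(x,z,y'). \tag{10}$$

The two expressions agree because the inner product equals $\langle y,r(x',z')\rangle-\langle y',r(x,z)\rangle$. The gap is convex in $w'$ and vanishes at $w'=w$.

**Theorem 2 (main theorem).** *Let $w_t=(x_t,z_t,y_t)$ be generated by (3)–(5) from any $z_0,y_0$, and let $\bar w_T=\frac1T\sum_{t=1}^Tw_t$. For every $T\ge1$ and every $w$,*

$$\operatorname{Gap}(\bar w_T,w)\le\frac1T\Big(\frac\rho2\|Ax+Bz_0-c\|^2+\frac1{2\rho}\|y-y_0\|^2\Big). \tag{11}$$

For $z_0=0$ and $y_0=0$, the term in parentheses is exactly the constant $L$ in Wang and Banerjee's proof. The point $w$ need not be feasible. No smoothness, boundedness, rank condition or saddle point is assumed.

## 3. Online ADM

OADM is played for $T$ rounds, $t=0,\dots,T-1$. In round $t$ the learner holds $(x_t,z_t,y_t)$, receives $f_t$, and computes

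$$x_{t+1}\in\operatorname*{argmin}_x\ f_t(x)+\langle y_t,r(x,z_t)\rangle+\tfrac{\rho_t}2\|r(x,z_t)\|^2+\eta_tB_\phi(x,x_t). \tag{12}$$

It then applies (4) and (5) with $\rho=\rho_t$. Here $\rho_t>0$, $\eta_t\ge0$, and

$$B_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle\ge\tfrac\alpha2\|x-x'\|^2$$

for some $\alpha>0$. The function $\phi$ is finite on $\mathcal X$ and differentiable at the iterates.

Fix a feasible comparator $(x^*,z^*)$, for instance the best one in hindsight. The two regrets are

$$R_1(T)=\sum_{t=0}^{T-1}\big[f_t(x_t)+g(z_t)-f_t(x^*)-g(z^*)\big],\qquad R^c(T)=\sum_{t=0}^{T-1}R^c_t. \tag{13}$$

The original paper sums over $0,\dots,T$ in some places and over $1,\dots,T$ in others. We always let $T$ be the number of rounds played. Section 7.2 shows that the printed constant for $R_1$ requires this reading.

We use the original assumptions in the following form.

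- **(A1)** At the point played in round $t$, $f_t$ has a subgradient of norm at most $G_f$.
- **(A2)** $g\ge0$ and $g(0)=0$.
- **(A3)** $x_0$, $z_0$, $y_0$ are zero, $B_\phi(x^*,0)\le D_x^2$ and $\|z^*\|\le D_z$.
- **(A4)** $e_t:=f_t(x_{t+1})+g(z_{t+1})-f_t(x^*)-g(z^*)\ge-F$ for all $t$.

Assumption (A4) is used only for $R^c$. The logarithmic bounds below assume $B\neq0$.

## 4. Regret Analysis of OADM

### 4.1. General Convex Functions

**Theorem 3.** *Under (A1)–(A4), with $\eta_t=\frac{G_f\sqrt T}{D_x\sqrt{2\alpha}}$ and $\rho_t=\sqrt T$,*

$$R_1(T)\le\frac{\lambda_BD_z^2\sqrt T}{2}+\frac{\sqrt2\,G_fD_x\sqrt T}{\sqrt\alpha},\qquad R^c(T)\le\lambda_BD_z^2+\frac{\sqrt2\,G_fD_x}{\sqrt\alpha}+2F\sqrt T.$$

Both bounds have the original constants.

### 4.2. Strongly Convex Functions

Suppose that, for all $s\in\partial f_t(x)$, all $s'\in\partial g(z)$ and all $x',z'$,

$$f_t(x')\ge f_t(x)+\langle s,x'-x\rangle+\beta_1B_\phi(x',x), \tag{14}$$

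$$g(z')\ge g(z)+\langle s',z'-z\rangle+\tfrac{\beta_2}2\|z'-z\|^2. \tag{15}$$

The original parameters are proportional to $t$, so they vanish in round $0$. We shift the index by two.

**Theorem 4.** *Assume (A1)–(A4), (14) and (15), with $\beta_1,\beta_2>0$. For $\eta_t=\beta_1(t+2)$ and $\rho_t=\beta_2(t+2)/\lambda_B$,*

$$R_1(T)\le\frac{G_f^2\log(T+1)}{2\alpha\beta_1}+\beta_2D_z^2+2\beta_1D_x^2,$$

$$R^c(T)\le\frac{2F\lambda_B\log(T+1)}{\beta_2}+\lambda_BD_z^2+\frac{2\beta_1\lambda_BD_x^2}{\beta_2}.$$

With this shift, the part of the $R_1$ bound that does not depend on $T$ is twice the printed one. All other terms are unchanged.

## 5. Regret Analysis of OADM with $\eta=0$

Let $A$ be invertible, and let $\lambda_A>0$ be the smallest eigenvalue of $A^TA$. The learner now plays $(\hat x_t,z_t)$ with $\hat x_t=A^{-1}(c-Bz_t)$, which satisfies the linear constraint. Define $R_2(T)$ as $R_1(T)$ with $\hat x_t$ in place of $x_t$.

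### 5.1. General Convex Functions

**Theorem 5.** *Under (A1)–(A4), with $\eta_t=0$ and $\rho_t=\frac{G_f\sqrt T}{D_z\sqrt{\lambda_A\lambda_B}}$,*

$$R_2(T)\le G_fD_z\sqrt{\lambda_BT/\lambda_A},\qquad R^c(T)\le\lambda_BD_z^2+\frac{2FD_z\sqrt{\lambda_A\lambda_BT}}{G_f}.$$

### 5.2. Strongly Convex Functions

**Theorem 6.** *Assume (A1)–(A4) and (15), with $\beta_2>0$. For $\eta_t=0$ and $\rho_t=\beta_2(t+2)/\lambda_B$,*

$$R_2(T)\le\frac{G_f^2\lambda_B\log(T+1)}{2\lambda_A\beta_2}+\beta_2D_z^2,\qquad R^c(T)\le\lambda_BD_z^2+\frac{2F\lambda_B\log(T+1)}{\beta_2}.$$

Both theorems have the original constants. Theorem 6 uses the same index shift as Theorem 4.

## 6. Connections to Related Work

**The original proof.** Wang and Banerjee (2012) add the variational inequalities of the two subproblems and bound the gap by two inner products. They expand one by a four-point identity and the other by a three-point identity, and then collect seven squared norms. Ouyang et al. (2012) and Banert et al. (2016), the latter following Shefi and Teboulle (2014), use the same pattern for variants of ADM. He and Yuan (2012) average an auxiliary multiplier in place of $y_t$.

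**The proof of Lu and Yang.** Lu and Yang (2023, Theorem 1) give a four-line argument for any iteration of the form $P(v_t-v_{t+1})\in(\partial h+\mathbf F)(v_{t+1})$ with $P$ positive semidefinite. Applying it to ADM takes a separate reduction, their Lemma 3. In our notation, the iterates are regrouped as $v_t=(x_{t+1},z_t,y_t)$, and the three updates are rearranged to fit a $3\times3$ block matrix $P$. The conclusion is

$$\operatorname{Gap}\Big(\frac1T\sum_{t=1}^Tv_t,\ w\Big)\le\frac{\|\rho A(x-x_1)+y-y_0\|^2}{2\rho T}. \tag{16}$$

This bound is false with $\bar w_T$ on the left (Section 7.1), so reaching Theorem 2 from it takes a further argument.

The two proofs above and ours all begin with the optimality conditions and end with a telescoping sum and Jensen's inequality. They differ in the steps between.

| | Wang & Banerjee | Lu & Yang | Appendix A |
|---|---|---|---|
| Regroup the iterates | no | yes | no |
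| Reduce to a semidefinite block matrix | no | yes | no |
| Bound the gap by inner products | yes | yes | no |
| Polarization identities | two | one | none |
| Substitute $w=w_{t+1}$ | no | no | once |
| Proves (11) for $\bar w_T$ | yes | no | yes |

**What is borrowed.** The potential $V_t$ and the one-step inequality in Appendix A are due to Wang and Banerjee. Our contribution is the proof of that inequality by minimizing its slack, which we have not seen used for ADM. The underlying fact, that a difference of two Bregman divergences is affine in the first argument, is classical. It also lies behind the three-point identity of Chen and Teboulle (1993).

In Appendix B, the residual estimate (18) is the argument of Boyd et al. (2011) and Wang and Banerjee (2013). The passage from $x_{t+1}$ to the point played is the usual one in online learning (Duchi et al., 2010). Both are proved there in full.

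## 7. Examples

### 7.1. The Batch Bounds

Take scalars $A=B=\rho=1$ and $c=0$. Let $f$ be the indicator of $[-1,\infty)$ and let $g(z)=-z$. The updates become

$$x_{t+1}=\max\{-1,\,-z_t-y_t\},\qquad z_{t+1}=1-y_t-x_{t+1},\qquad y_{t+1}=1.$$

From $z_0=y_0=0$ we get $w_1=(0,1,1)$ and $w_t=(-1,1,1)$ for all $t\ge2$. At $w=(-1,1,1)$,

$$\operatorname{Gap}(\bar w_T,w)=\bar x_T+1=\frac1T.$$

Thus (11) holds with equality for every $T$, while the right side of (16) is zero. Tight examples for other error measures are given by Zamani et al. (2022).

Now replace $[-1,\infty)$ by $[0,\infty)$. The first iterate is unchanged, so $R^c_0=2$. The saddle point is $(0,0,1)$, so the right side of (9) is $1$. Hence the term $t=0$ cannot always be included in (9).

### 7.2. The Regret Bound

We use the standard construction with orthogonal losses (cf. Abernethy et al., 2008). Let $A$, $B$, $c$ and $g$ be zero, let $\phi=\frac12\|\cdot\|^2$, and let $\mathcal X$ be the unit ball of $\mathbb R^N$. Play $N$ rounds with $f_t(x)=-\langle u_t,x\rangle$, where the $u_t$ are orthonormal.

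The iterate $x_t$ lies in the span of $u_0,\dots,u_{t-1}$, so $f_t(x_t)=0$. The regret against $x^*=N^{-1/2}\sum_tu_t$ is therefore $\sqrt N$. Since $G_f=\alpha=1$ and $D_x^2=\frac12$, the bound on $R_1$ in Theorem 3 equals $\sqrt T$. It is attained with $T$ rounds and would fail with $T+1$.

## 8. Conclusions

An ADM step minimizes the slack of its own one-step inequality. This reduces the $O(1/T)$ rate, with its exact constant, to reading off three slopes and making one substitution. A Bregman term changes the slack only by an affine function, so the same argument also gives the regret bounds of OADM.

## A. Proof of the Convergence Rate (Theorem 2)

*Proof.* Define the potential and the slack of step $t$ by

$$V_t(w)=\frac\rho2\|r(x,z_t)\|^2+\frac1{2\rho}\|y-y_t\|^2,\qquad S(w)=V_t(w)-V_{t+1}(w)-\operatorname{Gap}(w_{t+1},w).$$

The quadratic terms of $V_t$ and $V_{t+1}$ cancel, so $S(w)$ is $f(x)+g(z)$ plus an affine function of $w$. By (5), the slopes of this affine function are

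$$\begin{aligned}
\text{in }x:&\quad A^T[y_{t+1}+\rho B(z_t-z_{t+1})]=A^T[y_t+\rho\,r(x_{t+1},z_t)],\\
\text{in }z:&\quad B^Ty_{t+1}=B^T[y_t+\rho\,r(x_{t+1},z_{t+1})],\\
\text{in }y:&\quad (y_{t+1}-y_t)/\rho-r(x_{t+1},z_{t+1})=0.
\end{aligned}$$

So (6) says that $0\in\partial S(w_{t+1})$, that is, $w_{t+1}$ minimizes $S$. At $w=w_{t+1}$ the gap vanishes, and by (5) the value $V_{t+1}(w_{t+1})=\frac\rho2\|r(x_{t+1},z_{t+1})\|^2$ equals the second term of $V_t(w_{t+1})$. Hence, for all $w$,

$$S(w)\ge S(w_{t+1})=\frac\rho2\|r(x_{t+1},z_t)\|^2\ge0. \tag{17}$$

If $h(w)=+\infty$, then (11) is trivial. Otherwise, Jensen's inequality and (17) give

$$T\operatorname{Gap}(\bar w_T,w)\le\sum_{t=0}^{T-1}\operatorname{Gap}(w_{t+1},w)\le V_0(w)-V_T(w)\le V_0(w).\qquad\blacksquare$$

## B. Proofs of the Remaining Bounds

### B.1. Proof of Theorem 1

For (8), sum (17) at $w=(x^*,z^*,0)$. There the gap is the objective difference, and $V_0(w)=\frac\rho2\|Bz^*\|^2$.

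For (9), note from (5) and (6) that $z_t$ minimizes $g(z)+\langle y_t,Bz\rangle$ for $t\ge1$. This also holds for $t=0$ if $0$ minimizes $g$. Compare $z_t$ with $z_{t+1}$ in the problems for $t$ and $t+1$, and add the two inequalities. The result is $\langle y_{t+1}-y_t,\,B(z_t-z_{t+1})\rangle\ge0$, so by (5),

$$R^c_t\le\|r(x_{t+1},z_{t+1})+B(z_t-z_{t+1})\|^2=\|r(x_{t+1},z_t)\|^2. \tag{18}$$

At a saddle point $w^*$ we have $\operatorname{Gap}(w_{t+1},w^*)\ge0$. Summing (17) then gives $\sum_t\|r(x_{t+1},z_t)\|^2\le2V_0(w^*)/\rho$, and (9) follows. $\blacksquare$

### B.2. Proof of Theorems 3–6

Set $\beta_1=0$ or $\beta_2=0$ when the corresponding strong convexity is not assumed. Then (14) and (15) hold in all four theorems, and the parameters satisfy

$$\rho_{t+1}\ge\rho_t,\qquad\lambda_B(\rho_{t+1}-\rho_t)\le\beta_2,\qquad\eta_{t+1}-\eta_t\le\beta_1. \tag{19}$$

**One round.** Form $S$ as in Appendix A, with $f=f_t$ and with $\rho=\rho_t$ in both $V_t$ and $V_{t+1}$. Put

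$$\tilde S(w)=S(w)+\eta_t\big[B_\phi(x,x_t)-B_\phi(x,x_{t+1})\big].$$

The added term is affine, with slope $\eta_t[\nabla\phi(x_{t+1})-\nabla\phi(x_t)]$. This is exactly the term that (12) adds to the first condition in (6). So again $0\in\partial\tilde S(w_{t+1})$, and (14) and (15) give

$$\tilde S(w)\ge\Delta_t+\beta_1B_\phi(x,x_{t+1})+\tfrac{\beta_2}2\|z-z_{t+1}\|^2, \tag{20}$$

where

$$\Delta_t:=\tilde S(w_{t+1})=\tfrac{\rho_t}2\|r(x_{t+1},z_t)\|^2+\eta_tB_\phi(x_{t+1},x_t).$$

Take $w=(x^*,z^*,0)$. Then the gap equals $e_t$, and $r(x^*,z)=B(z-z^*)$. Define

$$W_t=\tfrac{\rho_t}2\|B(z_t-z^*)\|^2+\tfrac1{2\rho_t}\|y_t\|^2+\eta_tB_\phi(x^*,x_t)\ge0.$$

By (19), the last two terms of (20) cover the change from $(\rho_t,\eta_t)$ to $(\rho_{t+1},\eta_{t+1})$ in $W_{t+1}$. Together with (A3), this gives

$$e_t+\Delta_t\le W_t-W_{t+1},\qquad W_0\le\tfrac12\rho_0\lambda_BD_z^2+\eta_0D_x^2. \tag{21}$$

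**Objective.** Let $p_t$ be the point played. We have $\Delta_t\ge\frac{\kappa_t}2\|x_{t+1}-p_t\|^2$ in both scenarios:

- If $p_t=x_t$, take $\kappa_t=\alpha\eta_t$.
- If $p_t=\hat x_t$, take $\kappa_t=\lambda_A\rho_t$, since $r(x_{t+1},z_t)=A(x_{t+1}-\hat x_t)$.

By (A1) and Young's inequality,

$$f_t(p_t)-f_t(x_{t+1})\le G_f\|x_{t+1}-p_t\|\le\Delta_t+\frac{G_f^2}{2\kappa_t}.$$

By (A2), $\sum_{t<T}g(z_t)\le\sum_{t<T}g(z_{t+1})$. Summing (21) therefore bounds the relevant regret $R\in\{R_1,R_2\}$:

$$R(T)\le\frac{\rho_0\lambda_BD_z^2}{2}+\eta_0D_x^2+\sum_{t=0}^{T-1}\frac{G_f^2}{2\kappa_t}. \tag{22}$$

**Constraints.** The proof of (18) uses only the $z$- and $y$-updates. It therefore applies to OADM, and by (A2) and (A3) it includes $t=0$. Using (21), (A4) and $\rho_{t+1}\ge\rho_t$,

$$R^c_t\le\frac{2\Delta_t}{\rho_t}\le\frac{2F}{\rho_t}+\frac{2W_t}{\rho_t}-\frac{2W_{t+1}}{\rho_{t+1}}.$$

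Summing gives

$$R^c(T)\le\lambda_BD_z^2+\frac{2\eta_0D_x^2}{\rho_0}+\sum_{t=0}^{T-1}\frac{2F}{\rho_t}. \tag{23}$$

Substituting the constant parameters into (22) and (23) gives Theorems 3 and 5. Substituting the increasing parameters and using $\sum_{t=0}^{T-1}\frac1{t+2}\le\log(T+1)$ gives Theorems 4 and 6. $\blacksquare$

## References

Abernethy, J., Bartlett, P. L., Rakhlin, A., and Tewari, A. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

Banert, S., Boţ, R. I., and Csetnek, E. R. Fixing and extending some recent results on the ADMM algorithm. arXiv:1612.05057, 2016.

Boyd, S., Parikh, N., Chu, E., Peleato, B., and Eckstein, J. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1):1–122, 2011.

Chen, G. and Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

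Davis, D. and Yin, W. Convergence rate analysis of several splitting schemes. arXiv:1406.4834, 2014.

Duchi, J., Shalev-Shwartz, S., Singer, Y., and Tewari, A. Composite objective mirror descent. *COLT*, 2010.

Gabay, D. and Mercier, B. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Computers & Mathematics with Applications*, 2(1):17–40, 1976.

Glowinski, R. and Marrocco, A. Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. *RAIRO*, 9(2):41–76, 1975.

He, B. and Yuan, X. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis*, 50(2):700–709, 2012.

Lu, H. and Yang, J. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

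Monteiro, R. D. C. and Svaiter, B. F. Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers. *SIAM Journal on Optimization*, 23(1):475–507, 2013.

Ouyang, H., He, N., and Gray, A. Stochastic ADMM for nonsmooth optimization. arXiv:1211.0632, 2012.

Shefi, R. and Teboulle, M. Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization. *SIAM Journal on Optimization*, 24(1):269–297, 2014.

Wang, H. and Banerjee, A. Online alternating direction method. *ICML*, 2012. arXiv:1206.6448.

Wang, H. and Banerjee, A. Online alternating direction method (longer version). arXiv:1306.3721, 2013.

Zamani, M., Abbaszadehpeivasti, H., and de Klerk, E. The exact worst-case convergence rate of the alternating direction method of multipliers. arXiv:2206.09865, 2022.
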